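\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Tm}{\mathsf{Tm}}
\newcommand{\LJ}{\mathcal{L}_J}
\newcommand{\model}{\mathcal{M}}
\newcommand{\JD}{\mathsf{JD}}
\newcommand{\JDCS}{\mathsf{JD}_{\CS}}
\newcommand{\JNC}{\mathsf{JNoC}}
\newcommand{\JNCCS}{\mathsf{JNoC}_{\CS}}
\newcommand{\axcl}{\textbf{cl}}
\newcommand{\axjplus}{\textbf{j+}}
\newcommand{\axj}{\textbf{j}}
\newcommand{\axjd}{\textbf{jd}}
\newcommand{\axnc}{\textbf{noc}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Completeness Proof for Subset Models\\ of Deontic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The justification logic $\JD$ is sound and complete for D-arbitrary subset models, whatever the constant specification. Faroldi, Ghari, Lehmann, and Studer obtained this theorem from a canonical model. We give a proof that needs neither maximal consistent sets nor compactness. Our countermodel has one normal world, and each of its other worlds falsifies exactly one formula. With this choice, the conditions on a model become restatements of the axioms. One more world gives the corresponding theorem for the no-conflicts logic $\JNC$.
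\end{abstract}

\section{Introduction}

Justification logic~\cite{Art01} replaces the modal operator by terms. On a deontic reading, $t:A$ says that $t$ is a reason why $A$ ought to be the case. A \emph{constant specification} records which axioms come with a reason. It is called axiomatically appropriate if they all do.

Axiom $\axjd$, the formula $\lnot(t:\bot)$, says that no reason demands the impossible. In the subset models of Lehmann and Studer~\cite{LS}, a term denotes a set of worlds, some of which may violate classical logic. They validate $\axjd$ by asking that this set contain a normal world, and their completeness theorem for $\JD$ assumes an axiomatically appropriate constant specification. Faroldi, Ghari, Lehmann, and Studer ask only for a world at which $\bot$ is false. For the resulting \emph{D-arbitrary} subset models they prove soundness and completeness for every constant specification~\cite[Theorem~10]{FGLS}; see also~\cite{FGLSj}. Their proof uses the canonical model of~\cite{LS}, whose worlds are all sets of formulas and whose normal worlds are the maximal consistent sets.

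Another known route to completeness treats the formulas $t:A$ as propositional atoms. Artemov~\cite[Theorem~1]{Art17} takes it for basic models. Pischke~\cite[Section~6.3]{Pis} takes it for subset models of intermediate justification logics, using non-normal worlds indexed by terms; he does not treat $\JD$. This route relies on propositional completeness for infinite sets of premises, and hence on compactness.

In this paper we prove the theorem of~\cite{FGLS} in full from two facts about single propositional formulas: tautologies are derivable, and every formula has a conjunctive normal form. Section~2 explains the idea and its sources. Sections~3 and~4 fix the definitions. The whole proof is in Section~5. Section~6 adapts it to the logic $\JNC$, and Section~7 compares it with the earlier proofs.

\section{Formulas as Counterexamples: An Overview}

In a subset model, $t:B$ fails at a normal world when the set denoted by $t$ contains a counterexample to $B$. Since a non-normal world may have any valuation, as in Rantala's semantics~\cite{Ran}, we can give each formula $B$ its own counterexample: a world $\upsilon_B$ where $B$ is false and every other formula is true. Putting $\upsilon_B$ into the set denoted by $t$ refutes $t:B$ and has no effect on any other formula $t:A$. So we let $t$ denote the set of counterexamples to the formulas that it does \emph{not} justify. Axiom $\axjd$ then says precisely that this set contains $\upsilon_\bot$, which is the world that a D-arbitrary model asks for. We know of no earlier completeness proof for subset models based on this choice of worlds.

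We must still decide which formulas each term justifies. It is enough to refute one underivable clause, and for that we take just the consequences of its antecedent. This is the familiar argument for Horn theories, which goes back to McKinsey~\cite{McK}. It applies because the justification axioms amount to Horn clauses when the formulas $t:A$ are read as atoms. Least models of this kind have been used in work on the decidability and complexity of justification logics~\cite{Mkr,Kuz,Kru}.

\section{Syntax}

We use the language and the logic of~\cite{FGLS}. The set $\Tm$ of terms and the set $\LJ$ of formulas are given by
\[
t ::= c_i \mid x_i \mid t\cdot t \mid (t+t) \mid {!t}
\qquad\text{and}\qquad
A ::= P_i \mid \bot \mid A\to A \mid t:A,
\]
with countably many constants $c_i$, variables $x_i$, and atomic propositions $P_i$. We write $\lnot A$ for $A\to\bot$ and use the standard abbreviations $\top,\land,\lor$. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

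The logic $\JD$ has the axioms
\[
\begin{array}{ll}
\axcl & \text{the axioms of classical propositional logic},\\
\axjplus & s:A\lor t:A\to (s+t):A,\\
\axj & s:(A\to B)\to(t:A\to s\cdot t:B),\\
\axjd & t:\bot\to\bot.
\end{array}
\]
A \emph{constant specification} $\CS$ is any set of pairs $(c,A)$ in which $c$ is a constant and $A$ is an axiom. Let $!^n c$ be $c$ preceded by $n$ occurrences of $!$, and put
\[
A^c_0:=A,\qquad A^c_{n+1}:={!^n c}:A^c_n.
\]
The theorems of $\JDCS$ are generated from the axioms by modus ponens and by \emph{axiom necessitation}, which yields ${!^n c}:A^c_n$ for all $(c,A)\in\CS$ and $n\geq0$.

Call a formula \emph{prime} if it has the form $P_i$ or $t:A$. A \emph{Boolean valuation} is a map $\LJ\to\{0,1\}$ that sends $\bot$ to $0$ and respects the truth table of $\to$. Every assignment of truth values to the prime formulas extends uniquely to a Boolean valuation. A \emph{tautology} is a formula true under all Boolean valuations. The two facts that we use from propositional logic are the following.
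\begin{itemize}
\item Every tautology is derivable from $\axcl$ by modus ponens.
\item Every formula is tautologically equivalent to a finite conjunction of \emph{clauses}, that is, of formulas $Q_1\land\dots\land Q_k\to R_1\lor\dots\lor R_l$ with $k,l\geq0$ and all $Q_i,R_j$ prime.
\end{itemize}

\section{Semantics}

\begin{definition}[D-arbitrary subset model]\label{d:model}
Let $\CS$ be a constant specification. Consider $\model=(W,W_0,V,E)$, where $W$ is a set of worlds, $W_0\subseteq W$ is a non-empty set of \emph{normal} worlds, $V:W\times\LJ\to\{0,1\}$, and $E:W\times\Tm\to\mathcal{P}(W)$. Write
\[
[A]:=\{\upsilon\in W\mid V(\upsilon,A)=1\}.
\]
We call $\model$ a \emph{D-arbitrary $\CS$-subset model} if the following hold for all $\omega\in W_0$, all terms $s,t$, and all formulas $A,B$:
\begin{itemize}
\item[(M1)] $V(\omega,\cdot)$ is a Boolean valuation, and $V(\omega,t:A)=1$ iff $E(\omega,t)\subseteq[A]$;
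\item[(M2)] $E(\omega,s+t)\subseteq E(\omega,s)\cap E(\omega,t)$;
\item[(M3)] if $E(\omega,s)\subseteq[A\to B]$ and $E(\omega,t)\subseteq[A]$, then $E(\omega,s\cdot t)\subseteq[B]$;
\item[(M4)] $E(\omega,{!^n c})\subseteq[A^c_n]$ whenever $(c,A)\in\CS$ and $n\geq0$;
\item[(M5)] $V(\upsilon,\bot)=0$ for some $\upsilon\in E(\omega,t)$.
\end{itemize}
\end{definition}

These are exactly the models of~\cite{FGLS}. There, the formulas $B$ that satisfy the hypothesis of (M3) for some $A$ are collected in a set $\mathsf{APP}_\omega(s,t)$, and each of them is required to hold throughout $E(\omega,s\cdot t)$. Note that no truth clause is imposed at worlds outside $W_0$.

\begin{definition}[Validity]
A formula $F$ is \emph{D-arbitrary $\CS$-valid} if $V(\omega,F)=1$ at every normal world $\omega$ of every D-arbitrary $\CS$-subset model.
\end{definition}

\section{Soundness and completeness}

\begin{theorem}[Soundness and Completeness]\label{t:main}
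For every constant specification $\CS$ and every formula $F$,
\[
\JDCS\vdash F\quad\text{iff}\quad F\text{ is D-arbitrary $\CS$-valid.}
\]
\end{theorem}

Fix $\CS$. By a \emph{theory} we mean a set of formulas that contains the theorems of $\JDCS$, is closed under modus ponens, and does not contain $\bot$. A theory need not be maximal.

\begin{definition}[Model of a theory]\label{d:MT}
Given a theory $T$, the structure $\model_T$ has a single normal world $\omega$ and one non-normal world $\upsilon_B$ for each formula $B$. We define:
\begin{itemize}
\item $V(\upsilon_B,A)=0$ iff $A=B$;
\item $V(\omega,\cdot)$ is the Boolean valuation that makes a prime formula true iff it belongs to $T$;
\item at every world, the value of $E$ on $t$ is $E(t):=\{\upsilon_B\mid t:B\notin T\}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:model}
For every theory $T$, the structure $\model_T$ is a D-arbitrary $\CS$-subset model.
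\end{lemma}

\begin{proof}
The set $E(t)$ consists of non-normal worlds, and $\upsilon_A$ is the only non-normal world that falsifies $A$. Hence
\begin{equation}\label{e:key}
E(t)\subseteq[A]\quad\text{iff}\quad\upsilon_A\notin E(t)\quad\text{iff}\quad t:A\in T.
\end{equation}
This gives (M1), since $t:A$ is prime. The other conditions now say the following about $T$.
\begin{itemize}
\item[(M2)] If $(s+t):B\notin T$, then $s:B\notin T$ and $t:B\notin T$. This holds by $\axjplus$.
\item[(M3)] If $s:(A\to B)\in T$ and $t:A\in T$, then $s\cdot t:B\in T$. This holds by~$\axj$.
\item[(M4)] If $(c,A)\in\CS$, then ${!^n c}:A^c_n\in T$. This holds by axiom necessitation.
\item[(M5)] $t:\bot\notin T$. This holds by $\axjd$, since $\bot\notin T$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For soundness, consider a normal world of any D-arbitrary $\CS$-subset model. Its valuation is Boolean, so it satisfies $\axcl$ and respects modus ponens. By the truth clause in (M1), conditions (M2), (M3), (M4), and (M5) give, respectively, the truth of $\axjplus$, of $\axj$, of the conclusions of axiom necessitation, and of $\axjd$. Thus every theorem is true at that world.

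For completeness, suppose that $\JDCS\nvdash F$. Then some clause
\begin{equation}\label{e:clause}
Q_1\land\dots\land Q_k\to R_1\lor\dots\lor R_l
\end{equation}
of a conjunctive normal form of $F$ is underivable. Let
\[
T:=\{A\mid \JDCS\vdash Q_1\land\dots\land Q_k\to A\}.
\]
By propositional reasoning, $T$ contains all theorems and every $Q_i$, and it is closed under modus ponens. It contains neither $\bot$ nor any $R_j$, since otherwise \eqref{e:clause} would be derivable. So $T$ is a theory, and $\model_T$ is a model by Lemma~\ref{l:model}. The $Q_i$ and $R_j$ are prime, so at $\omega$ every $Q_i$ is true and every $R_j$ is false. Hence \eqref{e:clause} is false at $\omega$, and so is $F$.
\end{proof}

\section{No conflicts}

The logic $\JNC$ of~\cite{FGLS} has, in place of $\axjd$, the axiom
\[
\axnc\qquad\lnot(t:A\land t:\lnot A).
\]
Its constant specifications and the systems $\JNCCS$ are defined as in Section~3 from this new list of axioms.

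\begin{definition}[NoC subset model]
A \emph{NoC $\CS$-subset model} is a structure as in Definition~\ref{d:model} with (M5) replaced by
\begin{itemize}
\item[(M5$'$)] there is $\upsilon\in E(\omega,t)$ such that no formula $A$ has $V(\upsilon,A)=V(\upsilon,\lnot A)=1$.
\end{itemize}
A formula is \emph{NoC $\CS$-valid} if it is true at all normal worlds of all such models.
\end{definition}

The second completeness theorem of Faroldi et al.~\cite[Theorem~16]{FGLS} needs only one additional world.

\begin{theorem}[Soundness and Completeness]\label{t:noc}
For every constant specification $\CS$ for $\JNC$ and every formula $F$,
\[
\JNCCS\vdash F\quad\text{iff}\quad F\text{ is NoC $\CS$-valid.}
\]
\end{theorem}

\begin{proof}
If $t:A$ and $t:\lnot A$ were true at a normal world $\omega$, every world in $E(\omega,t)$ would satisfy both $A$ and $\lnot A$, contrary to (M5$'$). So $\axnc$ is valid, and the rest of the soundness proof is unchanged.

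Now let $T$ be a theory with respect to $\JNCCS$. Form $\model_T$ as in Definition~\ref{d:MT}, add a non-normal world $\nu$ with
\[
V(\nu,A)=1\quad\text{iff}\quad s:A\in T\text{ for some term }s,
\]
and put $\nu$ into every $E(t)$. We still have $E(t)\subseteq[A]$ iff $t:A\in T$, because $t:A\in T$ implies $\nu\in[A]$. Thus (M1), (M3), and (M4) follow as in Lemma~\ref{l:model}. So does (M2), because we added the same world to each set.

The world $\nu$ witnesses (M5$'$), by the argument of~\cite[Lemma~21]{FGLS}: if $s:A$ and $t:\lnot A$ were in $T$, then $\axjplus$ would put $(s+t):A$ and $(s+t):\lnot A$ in $T$, and $\axnc$ would give $\bot\in T$.

We thus have a NoC $\CS$-subset model whose normal world satisfies exactly those prime formulas that lie in $T$. The last paragraph of the proof of Theorem~\ref{t:main} now applies, with this model in place of $\model_T$ and $\JNCCS$ in place of $\JDCS$.
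\end{proof}

\section{Remarks}

The proof in~\cite{FGLS} checks (M5) for the canonical model and refers to~\cite{LS} for the remaining steps. Compared with the complete argument~\cite[Sections~2.4 and~3.4]{LS}, ours makes two savings.

First, no set of formulas has to be completed. The canonical model identifies truth with membership for all formulas, so it needs the Lindenbaum lemma and the properties of maximal consistent sets. In the approach of~\cite{Art17,Pis}, the same work is done by strong propositional completeness. We need truth and membership to agree only on prime formulas, where they agree by definition. They may well differ elsewhere: if $T$ contains neither $P$ nor $\lnot P$, then $\lnot P$ is true at $\omega$. This is why the consequences of a single conjunction suffice.

Second, the model is simpler. The canonical model has continuum many worlds and interprets $t$ at $\Gamma$ by all supersets of $\{A\mid t:A\in\Gamma\}$. Of its non-normal worlds we keep, in effect, only the sets $\LJ\setminus\{B\}$. These form a countable family whose valuations depend on neither $F$ nor $\CS$, whereas the valuations of the term-indexed worlds in~\cite{Pis} are read off a propositional model. For our family, the inclusion $E(t)\subseteq[A]$ is the single membership test~\eqref{e:key}, and (M2) is the contrapositive of $\axjplus$.

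Theorems~\ref{t:main} and~\ref{t:noc}, like their originals, concern single formulas. The Lindenbaum lemma remains useful if one wants to satisfy an infinite consistent set. One extends that set to a maximal consistent $T$ and uses the same model. The characteristic function of $T$ is then a Boolean valuation, so it equals $V(\omega,\cdot)$.

\section{Conclusion}

We have reproved that, for every constant specification, $\JD$ is sound and complete for D-arbitrary subset models and $\JNC$ for NoC subset models. The proofs rest on two observations:
\begin{enumerate}
\item every theory, maximal or not, yields a model once each formula has its own counterexample;
\item every underivable formula is refuted in the model of a theory generated by finitely many of its prime subformulas.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Art01}
S.~Artemov.
Explicit provability and constructive semantics.
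\emph{Bulletin of Symbolic Logic} 7(1):1--36, 2001.

\bibitem{Art17}
S.~Artemov.
Epistemic modeling with justifications.
arXiv:1703.07028, 2017.

\bibitem{FGLS}
F.~L.~G.~Faroldi, M.~Ghari, E.~Lehmann, and T.~Studer.
Impossible and conflicting obligations in justification logic.
arXiv:2309.15763, 2023.

\bibitem{FGLSj}
F.~L.~G.~Faroldi, M.~Ghari, E.~Lehmann, and T.~Studer.
Consistency and permission in deontic justification logic.
\emph{Journal of Logic and Computation}, doi:10.1093/logcom/exac045.

\bibitem{Kru}
N.~V.~Krupski.
On the complexity of the reflected logic of proofs.
\emph{Theoretical Computer Science} 357:136--142, 2006.

\bibitem{Kuz}
R.~Kuznets.
On the complexity of explicit modal logics.
In \emph{Computer Science Logic 2000}, LNCS 1862, pages 371--383. Springer, 2000.

\bibitem{LS}
E.~Lehmann and T.~Studer.
Subset models for justification logic.
In \emph{WoLLIC 2019}. Springer, 2019.
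Section numbers refer to the revised version, arXiv:1902.02707.

\bibitem{McK}
J.~C.~C.~McKinsey.
The decision problem for some classes of sentences without quantifiers.
\emph{Journal of Symbolic Logic} 8:61--76, 1943.

\bibitem{Mkr}
A.~Mkrtychev.
Models for the logic of proofs.
In \emph{Logical Foundations of Computer Science 1997}, LNCS 1234, pages 266--275. Springer, 1997.

\bibitem{Pis}
N.~Pischke.
On intermediate justification logics.
arXiv:2005.13854, 2020.

\bibitem{Ran}
V.~Rantala.
Impossible worlds semantics and logical omniscience.
\emph{Acta Philosophica Fennica} 35:106--115, 1982.

\end{thebibliography}

\end{document}
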